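# Short Proofs of the Complexity Bounds for Graded Modal Logic over Transitive and Euclidean Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graded modal logic can say how many accessible worlds satisfy a formula. Kazakov and Pratt-Hartmann showed that its satisfiability problem is NEXPTIME-complete over transitive frames, with or without reflexivity or seriality. They also showed that it is NP-complete over Euclidean frames, with or without reflexivity, seriality, symmetry or transitivity. We give short proofs of both theorems. The upper bounds allow binary subscripts, and the NEXPTIME lower bound uses only the subscripts 0 and 1. In the transitive case, we obtain a small model by letting each world select its least witnesses in a fixed well-order. We obtain hardness by forcing every leaf of one binary tree to share a successor with every leaf of another.

## I. Introduction

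*Graded modal logic* extends propositional logic with formulas $\Diamond_{\ge C}\varphi$ and $\Diamond_{\le C}\varphi$, which bound the number of accessible worlds satisfying $\varphi$ from below and from above. Write Rfl, Ser, Sym, Tr and Eucl for the classes of reflexive, serial, symmetric, transitive and Euclidean frames. Each set $\mathcal F$ of these classes gives rise to a satisfiability problem over $\bigcap\mathcal F$.

When $\mathcal F$ contains neither Tr nor Eucl, the problem is PSPACE-complete. Tobies [14] proved this for $\mathcal F=\emptyset$, and Kazakov and Pratt-Hartmann [9] observed that his method adapts to the other such cases. We neither use nor reprove that result. Our subject is the pair of theorems with which [9] settles all the remaining cases.

**Theorem 1** ([9]). *Suppose that $\mathcal F\subseteq\{\mathrm{Rfl},\mathrm{Ser},\mathrm{Sym},\mathrm{Tr},\mathrm{Eucl}\}$ contains $\mathrm{Eucl}$, or contains both $\mathrm{Sym}$ and $\mathrm{Tr}$. Then satisfiability of graded modal formulas over $\bigcap\mathcal F$ is NP-complete.*

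The proof in [9] translates into one-variable first-order logic with counting and invokes the NP bound for that logic [11], [13]. Behind that bound lies an exchange argument of Eisenbrand and Shmonin [4]. In Section III we apply their argument directly to the worlds of a model, which makes the translation unnecessary.

**Theorem 2** ([9]). *Suppose that $\mathrm{Tr}\in\mathcal F\subseteq\{\mathrm{Rfl},\mathrm{Ser},\mathrm{Tr}\}$. Then satisfiability of graded modal formulas over $\bigcap\mathcal F$ is NEXPTIME-complete. Hardness holds already for formulas whose subscripts are all at most $1$.*

This is the harder theorem, and the one we simplify most. We prove it in Section IV.

For the upper bound, [9] passes to a normal form and then transforms a model in four stages. The first makes its depth finite, and the others bound its depth, breadth and width. We keep the idea of the first stage, which is to enlarge the accessibility relation and goes back to Kazakov, Sattler and Zolin [10]. We define the larger relation explicitly, as a counting analogue of the transitive filtration [2]. The other three stages are replaced by one rule: each world selects its *least* witnesses in a fixed well-order. A shortest sequence of selections then cannot use a formula twice before its last step, and this bounds the size of the model. No normal form is needed. The rule is in the spirit of the selection of maximal points in ordinary transitive modal logic [6].

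For the lower bound, [9] builds a product of two binary trees, proves that its worlds are determined by their addresses, and joins the final worlds into a grid by means of auxiliary worlds. We borrow the product, and our formulas (2)–(4) are adapted from that construction. However, we let each of the two trees carry a whole tiling, and we compare the two tilings at common successors of their leaves. Only the *existence* of these successors matters, so both the uniqueness argument and the grid construction disappear. Checking two independently chosen copies of a solution against each other is a familiar device from games of incomplete information [12] and multi-prover protocols [7].

Later work has treated richer languages, with nominals [8], converse modalities [1], or comparisons between counts [5]. We use none of these results. The only complexity results we quote are the NP-hardness of propositional satisfiability and the NEXPTIME-hardness of exponential tiling.

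## II. Preliminaries

Formulas are built from proposition letters using the Boolean connectives and the operators $\Diamond_{\ge C}$ and $\Diamond_{\le C}$, where $C\in\mathbb N$ is written in binary. The length of $\varphi$ is denoted $\|\varphi\|$. We use the abbreviations
$$\Diamond\psi=\Diamond_{\ge1}\psi,\qquad \Box\psi=\Diamond_{\le0}\neg\psi,\qquad \boxdot\psi=\psi\wedge\Box\psi .$$

A *frame* is a non-empty set $W$ of worlds with a binary relation $R$. A *structure* $\mathfrak A=(W,R,V)$ adds a valuation of the letters. Let $R(w)$ be the set of successors of $w$, let $[\psi]$ be the set of worlds of $\mathfrak A$ at which $\psi$ is true, and put $R(w,\psi)=R(w)\cap[\psi]$. Then $\Diamond_{\ge C}\psi$ is true at $w$ when $|R(w,\psi)|\ge C$, and $\Diamond_{\le C}\psi$ is true at $w$ when $|R(w,\psi)|\le C$. A frame is *serial* if every world has a successor, and *Euclidean* if $xRy$ and $xRz$ imply $yRz$. Every symmetric transitive frame is Euclidean.

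For both upper bounds, fix an input formula $\varphi$. Let $\Sigma$ consist of a tautology $\top$ and all $\psi$ such that some $\Diamond_{\ge C}\psi$ or $\Diamond_{\le C}\psi$ is a subformula of $\varphi$. Put $\ell=|\Sigma|$, and let $N$ be the least positive integer exceeding every subscript in $\varphi$. Thus $\ell\le\|\varphi\|$ and $N\le2^{\|\varphi\|}$. For any set $X$, write
$$\#X=\min(N,|X|).$$
These truncated counts are all that $\varphi$ can detect.

**Lemma 1.** *Let $\mathfrak A=(W,R,V)$ be a structure and $(W',R')$ a frame. Suppose that $\pi:W'\to W$ satisfies*
$$\#\{v\in R'(w):\pi(v)\in[\psi]\}=\#R(\pi(w),\psi)\qquad(w\in W',\ \psi\in\Sigma).\tag{1}$$
*Give each $w\in W'$ the letters of $\pi(w)$. Then $w$ and $\pi(w)$ satisfy the same subformulas of $\varphi$. Moreover, if $R$ is serial, so is $R'$.*

*Proof.* Use induction on subformulas; only the modal case needs comment. By the inductive hypothesis, the set on the left of (1) consists of the successors of $w$ satisfying $\psi$. For $C<N$, the value $\#X$ determines whether $|X|\ge C$ and whether $|X|\le C$. For seriality, take $\psi=\top$ in (1). ∎

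## III. Euclidean frames

We prove Theorem 1 by describing a model with a few worlds, each carrying a multiplicity. The first lemma is the exchange argument of [4]. If $m$ assigns weights to the elements of a finite set $Y$, then $m(Y)$ denotes their sum.

**Lemma 2.** *For any sets $A_1,\dots,A_d$, there are a finite set $X\subseteq A_1\cup\dots\cup A_d$ and positive integer weights $m$ on $X$ such that*

1. *$m(X)\le dN$, and $\min(N,m(X\cap A_i))=\#A_i$ for all $i$;*
2. *$2^{|X|}\le(|X|+1)^d$.*

*Proof.* We can satisfy the first condition by choosing $\#A_i$ elements from each $A_i$ and giving every chosen element weight $1$. Among all pairs $(X,m)$ satisfying it, take one with $|X|$ least.

Suppose that the second condition fails. By the pigeonhole principle, there are distinct $P,Q\subseteq X$ with $|P\cap A_i|=|Q\cap A_i|$ for all $i$. Deleting their common elements, we may assume that they are disjoint. We may also assume that $|P|\ge|Q|$, so that $P\neq\emptyset$. Let $\mu$ be the least weight in $P$. Subtract $\mu$ from each weight in $P$, and add $\mu$ to each weight in $Q$. Every $m(X\cap A_i)$ is unchanged, $m(X)$ does not increase, and some weight becomes zero. Discarding the elements of weight zero contradicts the minimality of $|X|$. ∎

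The next lemma records the well-known shape of Euclidean frames.

**Lemma 3.** *For every world $w_0$ of a Euclidean frame, there is a set $U\supseteq R(w_0)$ such that $R(u)=U$ for all $u\in U$.*

*Proof.* Any two successors $y,z$ of one world have the same successors. Indeed, $zRy$ holds, so $zRu$ implies $yRu$; the converse is symmetric.

If $R(w_0)=\emptyset$, take $U=\emptyset$. Otherwise pick $v\in R(w_0)$ and put $U=R(v)$. The Euclidean property gives $R(w_0)\subseteq U$, and in particular $vRv$. For $u\in U$, both $u$ and $v$ are successors of $v$, so $R(u)=R(v)=U$. ∎

*Proof of Theorem 1.* The lower bound is inherited from propositional logic.

For the upper bound, consider a finite structure with positive integer weights $m$ on its worlds, written in binary. Its *expansion* replaces each world $v$ by $m(v)$ copies carrying the letters of $v$. A copy of $u$ sees a copy of $v$ exactly when $u$ sees $v$. Each of our five frame properties holds in the expansion if and only if it holds in the original frame. All copies of a world satisfy the same formulas, and we can evaluate the subformulas of $\varphi$ bottom-up by adding the weights of successors. Hence we can check in polynomial time whether the expansion is a model of $\varphi$ over $\bigcap\mathcal F$. It remains to show that a satisfiable $\varphi$ has such a certificate of polynomial size.

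Let $\varphi$ be true at $w_0$ in a structure $\mathfrak A$ over a frame in $\bigcap\mathcal F$. Take $U$ from Lemma 3, and apply Lemma 2 to the $d=2\ell+1$ sets
$$\{w_0\},\qquad R(w_0,\psi),\qquad U\cap[\psi]\qquad(\psi\in\Sigma).$$
We obtain $X$ and $m$ with $w_0\in X\subseteq\{w_0\}\cup U$, with $|X|=O(d\log d)$, and with all weights at most $dN$. Our certificate is the restriction of $\mathfrak A$ to $X$ and to the letters of $\varphi$, weighted by $m$.

For every $w\in X$ and $\psi\in\Sigma$, the set $R(w,\psi)$ is one of the $d$ listed sets. So the map sending each copy to its original satisfies (1). By Lemma 1, the expansion satisfies $\varphi$ at a copy of $w_0$, and it is serial if $\mathfrak A$ is. The other four frame properties pass to restrictions and to expansions. ∎

## IV. Transitive frames

We now prove Theorem 2. The two bounds are independent of each other.

### A. Membership in NEXPTIME

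Let $\mathfrak A=(W,R,V)$ be transitive. Throughout this subsection, $[\psi]$ is computed in $\mathfrak A$, and $S(w,\psi)$ means $S(w)\cap[\psi]$.

Discarding worlds cannot by itself produce a finite model: consider $\boxdot\Diamond\top$ over $(\mathbb N,<)$. We therefore add edges first.

**Lemma 4.** *There are a transitive relation $S\supseteq R$ on $W$ and a function $h:W\to\mathbb N$ such that*

1. *$\#S(w,\psi)=\#R(w,\psi)$ for all $w\in W$ and $\psi\in\Sigma$;*
2. *if $wSv$ and $h(w)\le h(v)$, then $S(w)=S(v)$.*

*Proof.* For $\psi\in\Sigma$, let $E_\psi(w)$ be the set of $\psi$-worlds that we allow $w$ to see:
$$E_\psi(w)=\begin{cases}R(w,\psi)&\text{if }|R(w,\psi)|<N,\\ [\psi]&\text{otherwise.}\end{cases}$$
Note that $\#E_\psi(w)=\#R(w,\psi)$. Define $h(w)=\sum_{\psi\in\Sigma}\#E_\psi(w)$, and
$$wSv\iff E_\psi(v)\cup(\{v\}\cap[\psi])\subseteq E_\psi(w)\ \text{ for all }\psi\in\Sigma .$$

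The relation $S$ is transitive because inclusion is. To see that it contains $R$, let $wRv$. If $|R(w,\psi)|\ge N$, the required inclusion is trivial. Otherwise $R(v,\psi)\subseteq R(w,\psi)$ has fewer than $N$ elements, so it equals $E_\psi(v)$, and the inclusion again holds.

We now have $R(w,\psi)\subseteq S(w,\psi)\subseteq E_\psi(w)$, which gives the first statement.

For the second, let $wSv$ and $h(w)\le h(v)$. Since $E_\psi(v)\subseteq E_\psi(w)$ for every $\psi$, we must have $\#E_\psi(v)=\#E_\psi(w)$ for every $\psi$. If this common value is below $N$, the two nested sets are equal. If it is $N$, both are $[\psi]$. As $S(w)$ depends only on the sets $E_\psi(w)$, it follows that $S(w)=S(v)$. ∎

**Lemma 5.** *If $\varphi$ is true at a world $w_0$ of $\mathfrak A$, then $\varphi$ has a transitive model with at most $(\ell N+1)^{\ell+1}$ worlds. This model is reflexive if $\mathfrak A$ is, and serial if $\mathfrak A$ is.*

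*Proof.* Take $S$ and $h$ from Lemma 4. Choose a well-order $\prec$ of $W$ in which worlds with smaller $h$ come first. For $\psi\in\Sigma$, say that $w$ *selects for $\psi$* the first $N$ elements of $S(w,\psi)$, or all of them if there are fewer. Let $X$ be the set of worlds reachable from $w_0$ by zero or more selections.

Consider the frame obtained by restricting $S$ to $X$. It is transitive, and it is reflexive if $R$ is. For $w\in X$, the set $X$ contains all the worlds selected by $w$, so
$$\#(S(w,\psi)\cap X)=\#S(w,\psi)=\#R(w,\psi).$$
Thus the inclusion of $X$ in $W$ satisfies (1). By Lemma 1 we have a model of $\varphi$, which is serial if $\mathfrak A$ is.

To bound $|X|$, take a shortest sequence $w_0,w_1,\dots,w_k$ of selections leading to a given member of $X$, where $w_{i-1}$ selects $w_i$ for $\psi_i$. Its worlds are distinct. We claim that $\psi_1,\dots,\psi_{k-1}$ are distinct too. Suppose that $\psi_i=\psi_j=\psi$ with $1\le i<j<k$. By transitivity, $w_{i-1}Sw_j$ and $w_iSw_j$.

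- If $w_j\prec w_i$, then $w_j$ is a member of $S(w_{i-1},\psi)$ preceding the selected member $w_i$. So $w_{i-1}$ selects $w_j$.
- If $w_i\prec w_j$, then $h(w_i)\le h(w_j)$, whence $S(w_i)=S(w_j)$ by Lemma 4. These two worlds therefore make the same selections. So $w_i$ selects $w_{j+1}$.

In both cases the sequence can be shortened, which proves the claim. Hence $k\le\ell+1$. Each world selects at most $\ell N$ worlds, so
$$|X|\le\sum_{k=0}^{\ell+1}(\ell N)^k\le(\ell N+1)^{\ell+1}.\qquad ∎$$

**Corollary 1.** *If $\mathrm{Tr}\in\mathcal F\subseteq\{\mathrm{Rfl},\mathrm{Ser},\mathrm{Tr}\}$, then satisfiability over $\bigcap\mathcal F$ is in NEXPTIME.*

*Proof.* The bound in Lemma 5 is $2^{O(\|\varphi\|^2)}$. Guess a structure within this bound, check the frame conditions, and evaluate $\varphi$. ∎

### B. NEXPTIME-hardness

A *tiling system* consists of a finite set $K$ of colours and relations $\mathrm{Hor},\mathrm{Ver}\subseteq K\times K$. A *tiling* of a square colours its cells so that the colours of each cell and its right neighbour form a pair in $\mathrm{Hor}$, and those of each cell and its upper neighbour form a pair in $\mathrm{Ver}$. We use the following standard fact (see [3, Section 6.1]). There are a tiling system and a polynomial $r$, with $r(t)>t$, for which this problem is NEXPTIME-hard:

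> Given a word $e=e_0\cdots e_{t-1}$ over $K$, does the square of side $2^{r(t)}$ have a tiling whose bottom row begins with $e$?

Fix an instance $e$ and put $n=2r(t)$. Identify each cell with the string in $\{0,1\}^n$ that lists its two coordinates in binary. For cells $x,y$ and colours $c,c'$, call $(x,c,y,c')$ a *conflict* if one of the following holds:

- $x=y$ and $c\ne c'$;
- $y$ is the right neighbour of $x$, and $(c,c')\notin\mathrm{Hor}$;
- $y$ is the upper neighbour of $x$, and $(c,c')\notin\mathrm{Ver}$;
- $x$ is the cell $(i,0)$ for some $i<t$, and $c\ne e_i$.

Call maps $f,g:\{0,1\}^n\to K$ *compatible* if no quadruple $(x,f(x),y,g(y))$ is a conflict. The first clause forces $f=g$, and the others then say that $f$ is a tiling of the required kind. So $e$ is a positive instance if and only if compatible maps exist.

Let the letters $p_1,\dots,p_n$ spell a cell $x$, and let $q_1,\dots,q_n$ spell a cell $y$. For each pair $c,c'$, we can write in polynomial time a propositional formula $\beta_{cc'}$ in these letters which says that $(x,c,y,c')$ is a conflict. Indeed, equality is checked bit by bit. One coordinate is the successor of another exactly when they agree before some position, and from there on read $10\cdots0$ and $01\cdots1$, respectively.

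Put
$$P_i^1=\boxdot p_i,\qquad P_i^0=\boxdot\neg p_i,\qquad Q_j^1=\boxdot q_j,\qquad Q_j^0=\boxdot\neg q_j .$$
In a transitive structure these formulas are *persistent*: if one is true at a world, it is true at every successor.

Take further letters $z_{ij}$ for $0\le i,j\le n$, and $a_c,b_c$ for $c\in K$. Informally, $z_{ij}$ says that $i$ bits of $x$ and $j$ bits of $y$ have been fixed, while $a_c$ and $b_c$ say that $f(x)=c$ and $g(y)=c$. Let $\varphi_e$ be the conjunction of $z_{00}$ and the following formulas, for all $\sigma,\tau\in\{0,1\}$ and $c,c'\in K$:
$$\boxdot\big(z_{i-1,j}\to\Diamond(z_{ij}\wedge P_i^\sigma)\big)\qquad(1\le i\le n,\ 0\le j\le n)\tag{2}$$
$$\boxdot\big(z_{i,j-1}\to\Diamond(z_{ij}\wedge Q_j^\tau)\big)\qquad(0\le i\le n,\ 1\le j\le n)\tag{3}$$
$$\boxdot\big(z_{i-1,j-1}\to\Diamond_{\le1}(z_{ij}\wedge P_i^\sigma\wedge Q_j^\tau)\big)\qquad(1\le i,j\le n)\tag{4}$$
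$$\Box\Big(z_{n0}\to\bigvee_{c\in K}\Box a_c\Big)\ \wedge\ \Box\Big(z_{0n}\to\bigvee_{c\in K}\Box b_c\Big)\tag{5}$$
$$\Box(a_c\wedge b_{c'}\to\neg\beta_{cc'}).\tag{6}$$
This formula can be computed from $e$ in polynomial time, and its subscripts are all $0$ or $1$.

**Lemma 6.** *If $\varphi_e$ has a transitive model, then compatible maps exist.*

*Proof.* Let $\varphi_e$ be true at $w$. Every world considered below equals $w$ or is accessible from it, so the implications in (2)–(4) hold there.

For each cell $x$, use (2) to fix a path $w=u_0\,R\,u_1\,R\cdots R\,u_n$ in which $u_i$ satisfies $z_{i0}\wedge P_i^{x_i}$ for $i\ge1$. By (5), we can choose $f(x)$ so that $u_n$ satisfies $\Box a_{f(x)}$. Likewise, for each cell $y$, use (3) to fix a path $w=v_0\,R\,v_1\,R\cdots R\,v_n$ in which $v_j$ satisfies $z_{0j}\wedge Q_j^{y_j}$ for $j\ge1$. Choose $g(y)$ so that $v_n$ satisfies $\Box b_{g(y)}$.

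Given $x$ and $y$, we complete their two paths to an array of worlds $w_{ij}$, for $0\le i,j\le n$. We start from $w_{i0}=u_i$ and $w_{0j}=v_j$, and require that $w_{ij}$ satisfy $z_{ij}$ and the following conditions:

- if $i\ge1$, then $w_{ij}$ is a successor of $w_{i-1,j}$ and satisfies $P_i^{x_i}$;
- if $j\ge1$, then $w_{ij}$ is a successor of $w_{i,j-1}$ and satisfies $Q_j^{y_j}$.

Proceed by induction on $i+j$, and let $i,j\ge1$. By (2), $w_{i-1,j}$ has a successor satisfying $z_{ij}\wedge P_i^{x_i}$; this successor inherits $Q_j^{y_j}$ by persistence. By (3), $w_{i,j-1}$ has a successor satisfying $z_{ij}\wedge Q_j^{y_j}$; this one inherits $P_i^{x_i}$. Both are accessible from $w_{i-1,j-1}$ by transitivity, so by (4) they are the same world. Take it as $w_{ij}$.

The corner $w_{nn}$ is accessible from every $u_i$ and every $v_j$. Hence its letters $p_i$ spell $x$, its letters $q_j$ spell $y$, and it satisfies $a_{f(x)}\wedge b_{g(y)}$. By (6), the quadruple $(x,f(x),y,g(y))$ is not a conflict. ∎

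**Lemma 7.** *If compatible maps $f,g$ exist, then $\varphi_e$ has a reflexive, transitive model.*

*Proof.* Take as worlds all pairs $(s,s')$ of bit strings, each of length at most $n$. Order them by the prefix relation in both components; this is reflexive and transitive. At $(s,s')$, make

- $z_{ij}$ true when $|s|=i$ and $|s'|=j$;
- $p_i$ true when $|s|\ge i$ and $s_i=1$, and $q_j$ true when $|s'|\ge j$ and $s'_j=1$;
- $a_c$ true when $|s|=n$ and $f(s)=c$, and $b_c$ true when $|s'|=n$ and $g(s')=c$.

We verify $\varphi_e$ at the pair of empty strings, where $z_{00}$ is true. If $|s|\ge i$, then $P_i^\sigma$ holds at $(s,s')$ exactly when $s_i=\sigma$, and similarly for $Q_j^\tau$. So $(s\sigma,s')$ and $(s,s'\tau)$ are the witnesses required at $(s,s')$ by (2) and (3), and $(s\sigma,s'\tau)$ is the only world counted in (4). Formula (5) holds because a string of length $n$ cannot be extended. Finally, $a_c\wedge b_{c'}$ is true only at pairs of cells $(x,y)$ with $f(x)=c$ and $g(y)=c'$, so compatibility gives (6). ∎

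By Lemmas 6 and 7, the map $e\mapsto\varphi_e$ reduces the tiling problem to satisfiability over any class of frames lying between $\mathrm{Rfl}\cap\mathrm{Tr}$ and $\mathrm{Tr}$. Reflexive frames are serial, so this includes every class in Theorem 2. Together with Corollary 1, this proves the theorem. ∎

## V. Conclusion

We have reproved the NP-completeness and NEXPTIME-completeness theorems of [9] for all the frame classes they cover. The upper bounds hold for binary subscripts, and hence also for unary ones; the lower bounds do not depend on the coding. In the transitive case, each bound rests on one observation. If worlds select their least witnesses, a repeated formula yields a shortcut. And if two one-step choices are forced to have a common successor, then so are two choices of $n$ steps.
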